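# Half-spaces are the hardest to hit: a unified analysis of nonlinear random projection with applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Z$ be an $n\times m$ standard Gaussian matrix and let $T$ be a set of unit vectors in $\mathbb R^m$ with Gaussian width $w(T)$. The image $ZT$ reaches a fixed half-space at distance $a$ from the origin when $a$ is below $w(T)$, and misses it when $a$ is above. We prove that, up to an additive universal constant in $a$, no Borel set of the same Gaussian measure is harder to reach. This holds for every $T$, and neither set needs convexity, smoothness or product structure. Consequently, every function with a standard normal law has expected supremum at least $w(T)-20$ over $ZT$. The earlier sharp comparisons for arbitrary targets require all inner products in $T$ to be nonnegative, which excludes the sphere and the cube. We remove this assumption with a new potential function, built from a quadratic program whose Hessian is nearly an inverse Gram matrix. As applications, we find the optimal universal feasibility threshold for binary perceptrons with arbitrary constraints. We also show that, for every distribution of unit-norm indices, linear models are the worst case for uncertainty estimation with hypermodels.

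**Keywords:** Random projection, Gaussian width, Sudakov–Fernique, Gaussian isoperimetry, Perceptron, Uncertainty estimation, Hypermodel

## 1 Introduction

A random projection matrix has two uses. Applied to data, it reduces dimension while preserving lengths (Johnson and Lindenstrauss, 1984). Its transpose expands a short *index* into a long noise vector. The second use underlies ensemble sampling (Lu and Van Roy, 2017), hypermodels (Dwaracherla et al., 2020), epistemic neural networks (Osband et al., 2023) and training in random subspaces (Li et al., 2018).

Li (2024) connected the two uses. From a unified analysis of the Johnson–Lindenstrauss lemma, that paper deduces that a linear hypermodel has approximately the right covariance. Later work treats adaptively collected data, again for linear models (Janz et al., 2026). In practice the noise vector is fed to a nonlinear procedure, and its covariance does not determine which outcomes that procedure can produce.

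The nonlinear question can be stated geometrically. Let $Z\in\mathbb R^{n\times m}$ have independent standard Gaussian entries, let $T\subset\mathbb S^{m-1}$ be the index set, and let $A\subset\mathbb R^n$ be the set of noise vectors that lead to a given outcome. We ask how large the Gaussian measure $\gamma_n(A)$ must be to guarantee

$$
\mathbb P\big(Z\xi\in A\ \text{ for some }\xi\in T\big)\ge 1-\delta. \tag{1}
$$

When this event occurs, we say that $ZT$ *hits* $A$. For half-spaces the answer is given by the Gaussian width $w(T)=\mathbb E\sup_{\xi\in T}\langle g,\xi\rangle$, where $g\sim\mathcal N(0,I_m)$.

**Lemma 1 (Linear case).** *Let $A=\{x:\langle u,x\rangle\ge a\}$ with $\|u\|=1$, and let $s\ge0$. If $a\le w(T)-s$, then $ZT$ misses $A$ with probability at most $e^{-s^2/2}$. If $a\ge w(T)+s$, then $ZT$ hits $A$ with probability at most $e^{-s^2/2}$.*

This is Gaussian concentration for the supremum, applied to $g=Z^\top u$.

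Beyond half-spaces, the comparison theorem of Gordon (1988) shows when a set is missed. Its converse requires convexity (Thrampoulidis et al., 2015). Klartag and Regev (2011) showed that a random half-dimensional subspace samples any subset of $\mathbb S^{n-1}$ of measure at least $\exp(-cn^{1/3})$ accurately. Results on perceptrons reach exponentially small sets, but they use the product form of the constraints (Aubin et al., 2019; Bolthausen et al., 2022).

The closest results come from Gaussian isoperimetry. Extending Borell (1985) and Isaksson and Mossel (2012), Neeman (2014) proved that if $\langle\xi_i,\xi_j\rangle\ge0$ for all $i,j$, then parallel half-spaces maximize $\mathbb P(Z\xi_i\notin A_i\text{ for all }i)$ among sets of given measures.

Without the sign condition this statement is false. For $T=\{\xi,-\xi\}$, a half-space of measure $1/2$ is hit almost surely, while a symmetric set of measure $1/2$ is hit half of the time. Passing to a subset of $T$ that satisfies the sign condition is also costly. Such a subset has diameter at most $\sqrt2$ and hence width at most $\sqrt{m/2}$, whereas the sphere has width about $\sqrt m$.

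> **Challenge:** Determine the threshold for (1) when both the index set and the target set are arbitrary.

| | Index sets | Target sets | Sharp threshold |
|---|---|---|---|
| Lemma 1 | all | half-spaces | ✓ |
| Borell (1985) | two points, inner product $\ge0$ | all | ✓ |
| Isaksson and Mossel (2012) | equal inner products $\ge0$ | all | ✓ |
| Neeman (2014) | all inner products $\ge0$ | all | ✓ |
| Klartag and Regev (2011) | a sphere, $m=n/2$ | measure $\ge\exp(-cn^{1/3})$ | |
| **This paper** | **all** | **all** | ✓ |

*Table 1: Which index sets and target sets are covered? Klartag and Regev use a random orthogonal embedding.*

We resolve the challenge. The contributions are as follows.

- *Analysis of nonlinear random projection.* Proposition 5 shows that the threshold in Lemma 1 is valid for every Borel set, up to an additive universal constant. The failure probability has the optimal leading exponent. Proposition 9 extends this from reaching a set to the mass that an arbitrary index distribution gives it.
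- *Technical innovations.* Theorem 3 is a Gaussian comparison inequality with no sign condition. Slepian-type arguments need nonnegative correlations because they use the signs of the entries of a Hessian. Our Hessian is an inverse Gram matrix up to a rank-one term, and a trace inequality takes the place of the signs. The rank-one term turns out to be a derivative in a parameter, so averaging over that parameter controls it.
- *Applications.* Proposition 7 gives the optimal universal threshold for binary random feasibility problems. In Section 5 we determine the index dimension that hypermodels need for arbitrary nonlinear models, including the leading constant.

**Notations.** Throughout, $g\sim\mathcal N(0,I_m)$ and $G\sim\gamma_n=\mathcal N(0,I_n)$. We write $\Phi$ for the standard normal distribution function, $\mathbf 1$ for the all-ones vector, and $x_+=\max(x,0)$. All target sets and functions are Borel and are fixed independently of $Z$. For infinite $T$, lower bounds on hitting probabilities already hold for a countable subset, so no measurability issue arises.

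## 2 Sharp and unified analysis of nonlinear random projection

Our results hold for every index set. The following four are the standard choices.

**Definition 2 (Index constructions).** The *coordinate* index set is $\{e_1,\dots,e_m\}$; it gives an ensemble of $m$ independent members. The *$d$-sparse* index set consists of the vectors with exactly $d$ nonzero entries, each equal to $\pm1/\sqrt d$. The *binary-coin* index set is $\{\pm1/\sqrt m\}^m$. The *spherical* index set is $\mathbb S^{m-1}$.

Only the first has nonnegative inner products. We now state the probability tool that treats them all. For $s\ge0$, put

$$
\varepsilon(s)=\min\Big\{1,\ \ 2e^{-(s-16)/2},\ \ \exp\big(-\tfrac12s^2+5s^{5/3}\big)\Big\}.
$$

This function is continuous and nonincreasing.

> **Theorem 3 (Nonlinear Sudakov–Fernique inequality).** *Let $\xi_1,\dots,\xi_N$ be unit vectors in $\mathbb R^m$. Let $A_1,\dots,A_N\subset\mathbb R^n$ satisfy $\gamma_n(A_i)=\Phi(\eta_i)$ with $\eta_i\in\mathbb R$. If*
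> $$\mathbb E\max_{i\le N}\big(\eta_i+\langle g,\xi_i\rangle\big)\ge s\ge0,$$
> *then*
> $$\mathbb P\big(Z\xi_i\notin A_i\ \text{ for all }i\le N\big)\le\varepsilon(s).$$

**Remark 4.** The bound does not depend on $m$, $n$ or $N$. Its threshold is optimal: if the expected maximum is at most $-s$, then with probability at least $1-e^{-s^2/2}$ all the half-spaces $A_i=\{x_1\ge-\eta_i\}$ are missed. The exponent $s^2/2$ is optimal already for $N=1$. Nonzero vectors of other lengths are covered by rescaling $\xi_i$ and $A_i$ together. The proof is in Section 4.

The answer to the challenge follows directly.

> **Proposition 5 (All index sets, all targets).** *Let $T\subset\mathbb S^{m-1}$ be nonempty and let $s\ge0$. Every set $A\subset\mathbb R^n$ with*
> $$\gamma_n(A)\ge\Phi(-w(T)+s)$$
> *is hit by $ZT$ with probability at least $1-\varepsilon(s)$. In particular, this holds if $s\le w(T)$ and $\gamma_n(A)\ge\exp(-(w(T)-s)^2/2)$. Conversely, a half-space of measure $\Phi(-w(T)-s)$ is hit with probability at most $e^{-s^2/2}$.*

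*Proof.* We may assume $s>0$ and $\gamma_n(A)<1$. Apply Theorem 3, with every $A_i=A$, to finite subsets of $T$ whose widths increase to $w(T)$. The second claim follows from $\Phi(-a)\le e^{-a^2/2}$ for $a\ge0$. The converse is Lemma 1. ∎

The next consequence explains the name of the theorem.

> **Proposition 6 (Suprema).** *Let $T\subset\mathbb S^{m-1}$ be finite. For each $\xi\in T$, let $F_\xi:\mathbb R^n\to\mathbb R$ satisfy $F_\xi(G)\sim\mathcal N(0,1)$. Then*
> $$\mathbb E\max_{\xi\in T}F_\xi(Z\xi)\ge w(T)-20.$$

*Proof.* Apply Theorem 3 to the sets $\{F_\xi\ge w(T)-s\}$. It gives $\mathbb P(\max_\xi F_\xi(Z\xi)<w(T)-s)\le\varepsilon(s)$. Moreover $\int_0^\infty\varepsilon(s)\,ds\le16+2\log2+2<20$. ∎

A common linear function attains $w(T)$. Some additive loss is necessary: an even function on $T=\{\xi,-\xi\}$ gives $0$, while $w(T)=\sqrt{2/\pi}$.

The case $F_\xi(x)=\langle u_\xi,x\rangle$ with $\|u_\xi\|=1$ is a statement about Gaussian processes. Multiplying a correlation matrix entrywise by any other correlation matrix lowers the expected maximum by at most $20$. The classical Sudakov–Fernique inequality does not give this, since the operation can shrink increments.

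### 2.1 Random feasibility problems

Deciding whether some $\xi\in T$ satisfies $Z\xi\in A$ is a general random feasibility problem (Altschuler, 2023). Binary perceptrons are the case where $T$ is the cube and $A=U^n$. The first moment shows that the problem on the cube is infeasible with high probability when $\gamma_n(A)\ll2^{-m}$. The following proposition shows that this exponent is correct within a factor $\pi\log2<2.18$ for every constraint set.

> **Proposition 7 (Binary-coin).** *Fix $h\in(0,1/\pi)$. For all large $m$, every $n$, and every $A\subset\mathbb R^n$ with*
> $$\gamma_n(A)\ge e^{-(1/\pi-h)m},$$
> *there is $\sigma\in\{\pm1\}^m$ with $Z\sigma/\sqrt m\in A$, with probability at least $1-e^{-c_hm}$. Here $c_h>0$ depends only on $h$. The constant $1/\pi$ cannot be increased, even for product sets.*

*Proof.* The cube has width $\sqrt{2m/\pi}$ (Example 10). Apply Proposition 5 with $s=\sqrt{2m/\pi}-\sqrt{2(1/\pi-h)m}$.

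For optimality, take $A=[u,\infty)^n$ with $n=\lceil(2/\pi+h)m/u^2\rceil$. This set lies in a half-space at distance $u\sqrt n\ge\sqrt{(2/\pi+h)m}$ from the origin. By Lemma 1, it is hit with exponentially small probability. On the other hand, $-\log\Phi(-u)\sim u^2/2$ as $u\to\infty$. So $\gamma_n(A)\ge e^{-(1/\pi+h)m}$ when $u$ is a large constant and $m$ is large. ∎

For a fixed bounded product potential, an exact variational formula for the free energy is now available (OpenAI, 2026). Proposition 7 is less precise for any one such model. It is uniform over all hard constraints and allows them to be coupled arbitrarily.

### 2.2 General index distributions

Suppose now that the index is drawn from a probability measure $\nu$ on $\mathbb S^{m-1}$. For $f:\mathbb R^n\to[0,1]$, we compare

$$
p=\mathbb Ef(G)\qquad\text{with}\qquad \hat p=\int f(Z\xi)\,d\nu(\xi).
$$

Since $\mathbb E\hat p=p$, Markov's inequality limits how much $\hat p$ can exceed $p$. The difficulty is to show that $\hat p$ is not much smaller.

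**Definition 8 (Sample width).** Let $w_k(\nu)$ be the smallest median of $w(\{\xi_1,\dots,\xi_k\})$, where the $\xi_j$ are independent draws from $\nu$.

> **Proposition 9 (All index distributions).** *Let $k\ge1$ and $s\ge0$.*
>
> *(a) If $p\ge\Phi(-w_k(\nu)+s)$, then $\mathbb P\big(\hat p\le\frac1{4k}\big)\le4\varepsilon(s)$.*
>
> *(b) If $f$ is the indicator of a half-space and $p\le\Phi(-w_k(\nu)-s)$, then $\mathbb P\big(\hat p\ge\frac2k\big)\le3e^{-s^2/2}$.*

*Proof.* Let $T$ consist of $k$ independent draws from $\nu$, independent of $Z$.

(a) The set $A=\{(x,x_0):\Phi(x_0)\le f(x)\}\subset\mathbb R^{n+1}$ has Gaussian measure $p$. Append an independent Gaussian row to $Z$ to form $Z'$. Let $\mathcal E$ be the event that $w(T)\ge w_k(\nu)$ and $Z'T$ misses $A$. Conditioning on $T$ and using Proposition 5 gives $\mathbb P(\mathcal E)\le\varepsilon(s)$.

Given $Z$, the probability that $Z'T$ hits $A$ is at most $k\hat p$. Hence $\mathbb P(\mathcal E\mid Z)\ge\frac12-\frac14$ whenever $\hat p\le1/(4k)$. This proves (a).

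(b) Let $\mathcal E$ be the event that $w(T)\le w_k(\nu)$ and $ZT$ hits the half-space. Lemma 1 gives $\mathbb P(\mathcal E)\le e^{-s^2/2}$. Whenever $\hat p\ge2/k$, we have $\mathbb P(\mathcal E\mid Z)\ge\frac12-e^{-2}\ge\frac13$. ∎

## 3 Typical index sets

Section 2 reduces the nonlinear questions to width computations. We record the standard ones.

**Example 10 (Sphere and cube).** The spherical index set has width $\mathbb E\|g\|_2\in[\sqrt{m-1},\sqrt m]$. The binary-coin index set has width $\mathbb E\|g\|_1/\sqrt m=\sqrt{2m/\pi}$.

**Example 11 (Coordinate and sparse indices).** The coordinate index set has width $(1+o(1))\sqrt{2\log m}$. When $m/d\to\infty$, the $d$-sparse index set has width $(1+o(1))\sqrt{2d\log(m/d)}$. For the lower bound, split the coordinates into $d$ blocks and choose the largest entry of $g$ in each. The upper bound follows from $w(T)\le\sqrt{2\log|T|}$ and $|T|\le(2em/d)^d$. Here $w(T)^2/2\sim\log|T|$, so the first-moment exponent is asymptotically exact for every target.

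**Example 12 (Sub-Gaussian index distributions).** Suppose that $\int e^{\langle y,\xi\rangle}d\nu\le e^{\|y\|^2/(2m)}$ for all $y$. The uniform measures on the sphere and the cube satisfy this (see Li, 2024). If $k\ge2$ and $r=2\sqrt{(\log k)/m}\le1$, then

$$
\sqrt{1-r}\ \mathbb E\max_{j\le k}\zeta_j\ \le\ w_k(\nu)\ \le\ \sqrt{2\log k},
$$

where the $\zeta_j$ are independent standard normals. Indeed, two draws have inner product above $r$ with probability at most $k^{-2}$. So with probability greater than $1/2$, all pairs have inner product at most $r$. On that event the classical Sudakov–Fernique inequality gives the lower bound.

## 4 Proof of the nonlinear Sudakov–Fernique inequality in Theorem 3

Write $R_{ij}=\langle\xi_i,\xi_j\rangle$ and $X_i=\langle g,\xi_i\rangle$, so that $X\sim\mathcal N(0,R)$. For $\eta\in\mathbb R^N$ and $c\in\mathbb R$, define

$$
\mu(\eta)=\mathbb E\max_i(\eta_i+X_i),\qquad
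\mu_c(\eta)=\mathbb E\big(\max_i(\eta_i+X_i)-c\big)_+ .
$$

Both are continuous in $\eta$. The maximum is a $1$-Lipschitz function of $g$, so its variance is at most $1$. Its expected excess over its mean is therefore at most $1/2$, which gives

$$
(\mu-c)_+\le\mu_c\le(\mu-c)_++\tfrac12. \tag{2}
$$

Besides standard Gaussian and stochastic calculus, we use the dual form of the Gaussian transportation inequality (Talagrand, 1996; Bobkov and Götze, 1999). It states that, for Lipschitz $\varphi:\mathbb R^m\to\mathbb R$,

$$
\mathbb E\exp\Big(\inf_{z}\big\{\varphi(z)+\tfrac12\|g-z\|^2\big\}\Big)\le\exp\big(\mathbb E\varphi(g)\big). \tag{3}
$$

Since $\varepsilon$ is nonincreasing and $\varepsilon(0)=1$, we may take $s=\mu(\eta)>0$.

We may also assume that $R$ is invertible. To see this, replace $\xi_i$ by $(\sqrt{1-h}\,\xi_i,\sqrt h\,e_i)\in\mathbb R^{m+N}$, extend $Z$ by independent columns, and let $h\to0$. The new vectors $Z\xi_i$ converge to the old ones, and all have law $\gamma_n$. Approximating the indicator of $A_i$ by continuous functions in $L^1(\gamma_n)$ shows that the miss probability converges. The value of $\mu$ converges as well.

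**Step 1: revealing the matrix gradually.** This step follows the stochastic approach to Borell's theorem in Eldan (2015). Let $(Z_t)_{0\le t\le1}$ be a matrix of independent Brownian motions with $Z_1=Z$, and let $\mathcal F_t$ be its filtration. For $t<1$, put

$$
p_i(t)=\mathbb P(Z_1\xi_i\in A_i\mid\mathcal F_t),\qquad \eta_i(t)=\Phi^{-1}(p_i(t)).
$$

The martingale $p_i(t)$ is a smooth function of $(t,Z_t\xi_i)$ with values in $(0,1)$. By Itô's formula, there are continuous adapted processes $v_i(t)\in\mathbb R^n$ such that

$$
d\eta_i=\langle v_i,dZ_t\,\xi_i\rangle+\tfrac12\eta_i\|v_i\|^2dt,\qquad
d\langle\eta_i,\eta_j\rangle=R_{ij}\langle v_i,v_j\rangle\,dt. \tag{4}
$$

We will use no further information about the $v_i$.

As $t\to1$, $p_i(t)$ converges almost surely to the indicator of $\{Z\xi_i\in A_i\}$. So if every set is missed, the continuous process $\mu(\eta(t))$ starts at $s$ and tends to $-\infty$. We will construct a potential which shows that this descent is unlikely.

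**Step 2: a quadratic program.** For $\lambda>0$ and $x\in\mathbb R^N$, let

$$
W(\lambda,x)=\max\Big\{\langle q,x\rangle-\tfrac12q^\top Rq:\ q\ge0,\ \mathbf 1^\top q\le\lambda\Big\}.
$$

The maximizer $q=q(\lambda,x)$ is unique. Among feasible points it is characterized by the existence of a multiplier $b\ge0$, also unique, with

$$
x_i-(Rq)_i\le b,\qquad q_i\big(x_i-(Rq)_i\big)=bq_i,\qquad b(\lambda-\mathbf 1^\top q)=0. \tag{5}
$$

Let $S$ be the support of $q$, and let $R_S$ be the corresponding principal submatrix. Then $q_S=R_S^{-1}(x_S-b\mathbf 1)$, and either (I) $b=0$ or (II) $\mathbf 1^\top q=\lambda$.

For each $S$ and each alternative, these equations determine $(q,b)$ as a linear function of $(\lambda,x)$. Feasibility and (5) then define a polyhedral cone on which this linear function is the solution. Finitely many such cones cover the parameter space, so $(q,b)$ is Lipschitz. In the interior of each cone, (5) gives

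$$
\nabla_xW=q,\qquad\partial_\lambda W=b .
$$

The derivatives $\alpha=\partial_\lambda q$ and $B=\nabla_xq$ exist almost everywhere and are bounded. Their entries vanish outside $S$. On $S$ they are

$$
B=R_S^{-1}-\alpha\mathbf 1^\top R_S^{-1},\qquad
\alpha=\begin{cases}0&\text{in case (I)},\\[2pt] R_S^{-1}\mathbf 1\big/\big(\mathbf 1^\top R_S^{-1}\mathbf 1\big)&\text{in case (II)}.\end{cases} \tag{6}
$$

**Step 3: a Hessian inequality without signs.** We claim that, for every $v\in\mathbb R^N$,

$$
\sum_{i,j}B_{ij}R_{ij}v_iv_j\ \ge\ \sum_i\big((BR)_{ii}-\alpha_i\big)v_i^2 . \tag{7}
$$

In case (I), this is the inequality of Fiedler (1961) that the entrywise product of $R_S^{-1}$ and $R_S$ dominates the identity.

To prove (7), restrict all indices to $S$ and write $R$ for $R_S$. Put

$$
D=\operatorname{diag}(v),\qquad M=R^{1/2}DR^{-1/2},\qquad P=R^{1/2}BR^{1/2}.
$$

By (6), $P$ is an orthogonal projection. It is the identity in case (I), and it projects onto the orthogonal complement of $R^{-1/2}\mathbf 1$ in case (II). Every real square matrix $Y$ satisfies $\|Y\|_F^2\ge\operatorname{tr}(Y^2)$. Therefore

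$$
\sum_{i,j}B_{ij}R_{ij}v_iv_j=\operatorname{tr}(BDRD)=\|MP\|_F^2\ge\|PMP\|_F^2\ge\operatorname{tr}(PMPM).
$$

Now $R^{-1/2}MR^{1/2}=D$ and $R^{-1/2}PR^{1/2}=BR=I-\alpha\mathbf 1^\top$. Hence

$$
\operatorname{tr}(PMPM)=\operatorname{tr}\Big(\big((I-\alpha\mathbf 1^\top)D\big)^2\Big)
=\sum_{i\in S}(1-2\alpha_i)v_i^2+\Big(\sum_{i\in S}\alpha_iv_i\Big)^2 .
$$

Since $(BR)_{ii}=1-\alpha_i$ for $i\in S$, this proves (7).

**Step 4: the potential.** The error terms $\alpha_i$ in (7) can be large. However, $\alpha_i=\partial_\lambda q_i$, so they can be controlled by averaging over $\lambda$. Fix $c\ge\kappa>0$ and define

$$
K(\eta)=\int_0^\infty\kappa e^{-\kappa\lambda}\ \mathbb E\exp\big(W(\lambda,\eta+X-c\mathbf 1)\big)\,d\lambda .
$$

The inner expectation is a weighted Wills functional. This functional was linked to Gaussian suprema by Vitale (1996), and Mourtada (2023) proved a comparison theorem for it under contractions. Estimate (8) below is a form of Vitale's bound. We write $K_i$ and $K_{ij}$ for partial derivatives in $\eta$.

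**Lemma 13.** *On the open set $\{\mu_c<\kappa\}$, the function $K$ is twice continuously differentiable and has the following properties.*

*(i)* $\displaystyle 1+\frac{\mu_c}\kappa-\frac1{\kappa^2}\le K\le\frac\kappa{\kappa-\mu_c}$.

*(ii)* $K_i\ge0$ *for all $i$, and* $\displaystyle\sum_iK_i\le\frac\kappa{(\kappa-\mu_c)^2}$.

*(iii) For all $v_1,\dots,v_N\in\mathbb R^n$,*

$$
\sum_{i,j}K_{ij}R_{ij}\langle v_i,v_j\rangle+\sum_i\eta_iK_i\|v_i\|^2\ \ge\ (c-\kappa)\sum_iK_i\|v_i\|^2 .
$$

*Proof.* For $z\in\mathbb R^m$, let $x_i(z)=\eta_i+\langle z,\xi_i\rangle-c$ and $\varphi(z)=\lambda(\max_ix_i(z))_+$. For every feasible $q$ and every $z$, writing $y=\sum_iq_i\xi_i$, we have

$$
\langle q,x(g)\rangle-\tfrac12q^\top Rq=\langle q,x(z)\rangle+\langle y,g-z\rangle-\tfrac12\|y\|^2\le\varphi(z)+\tfrac12\|g-z\|^2 .
$$

From now on, $W,q,b,\alpha,B$ are evaluated at $(\lambda,x)$ with $x=x(g)$. By (3),

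$$
\mathbb E\,e^{W}\le e^{\lambda\mu_c}. \tag{8}
$$

The feasible points $0$ and $\lambda e_i$ give $e^W\ge1+W\ge1+\lambda(\max_ix_i)_+-\lambda^2/2$. Integrating these two bounds proves (i).

For fixed $\lambda$, the function $\eta\mapsto\mathbb Ee^W$ is smooth, because $X$ is nondegenerate and $e^W$ grows at most exponentially in $x$. Since $q$ is Lipschitz, its first and second derivatives are $\mathbb E[q_ie^W]$ and $\mathbb E[(B_{ij}+q_iq_j)e^W]$. By (8), these are at most $C_R(1+\lambda^2)e^{\lambda\mu_c}$ in absolute value, where $C_R$ depends only on $R$.

Dominated convergence now shows that $K$ is $C^2$ where $\mu_c<\kappa$. With the notation $\mathcal I[h]=\int_0^\infty\kappa e^{-\kappa\lambda}\,\mathbb E[he^W]\,d\lambda$, we have

$$
K_i=\mathcal I[q_i],\qquad K_{ij}=\mathcal I[B_{ij}+q_iq_j].
$$

Property (ii) follows from $q\ge0$, $\mathbf 1^\top q\le\lambda$ and (8).

For (iii), we integrate by parts twice. First, Gaussian integration by parts gives

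$$
\mathbb E[X_iq_ie^W]=\mathbb E\big[\big((BR)_{ii}+q_i(Rq)_i\big)e^W\big].
$$

Substituting $\eta_i=x_i+c-X_i$ and using (5), we get

$$
\eta_i\,\mathbb E[q_ie^W]=\mathbb E\big[\big((b+c)q_i-(BR)_{ii}\big)e^W\big].
$$

Dropping $bq_i\ge0$ and integrating over $\lambda$ gives

$$
\eta_iK_i\ge cK_i-\mathcal I[(BR)_{ii}]. \tag{9}
$$

Second, we integrate by parts in $\lambda$ with $x$ fixed. The boundary terms vanish, since $0\le q_i\le\lambda$ and $0\le W\le\frac12x^\top R^{-1}x$. Thus

$$
\int_0^\infty e^{W-\kappa\lambda}\,\alpha_i\,d\lambda=\int_0^\infty e^{W-\kappa\lambda}(\kappa-b)q_i\,d\lambda\le\kappa\int_0^\infty e^{W-\kappa\lambda}q_i\,d\lambda .
$$

Taking expectations, we obtain

$$
\mathcal I[\alpha_i]\le\kappa K_i. \tag{10}
$$

It suffices to prove (iii) for scalars $v_i$ and then sum over the $n$ coordinates. Since $R$ is positive semidefinite, $\sum_{i,j}q_iq_jR_{ij}v_iv_j\ge0$. So (7) gives

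$$
\sum_{i,j}K_{ij}R_{ij}v_iv_j\ge\sum_i\big(\mathcal I[(BR)_{ii}]-\mathcal I[\alpha_i]\big)v_i^2 .
$$

Add (9) multiplied by $v_i^2$ for each $i$. The terms $\mathcal I[(BR)_{ii}]$ cancel, and (10) completes the proof. ∎

**Step 5: conclusion.** Take $\Delta\ge2$, $\kappa>2\Delta+\frac12$ and $c\ge\kappa$. Put

$$
\rho=(\Delta-1)\Big(1-\frac{2\Delta+1/2}{\kappa}\Big)^2,\qquad
\beta=(c-\kappa)\,\frac{(\kappa-2\Delta-1/2)^2}{\kappa}.
$$

Let $\tau$ be a stopping time such that $\mu(\eta(\tau))=c+\Delta$ on $\{\tau<1\}$. We work on that event. Let $\tau'$ be the first later time at which $\mu(\eta(t))$ equals $c$ or $c+2\Delta$, with $\tau'=1$ if there is none.

Between $\tau$ and $\tau'$, (2) gives $\mu_c\le2\Delta+\frac12<\kappa$. So Lemma 13 applies, and property (ii) gives $\beta\sum_iK_i\le c-\kappa$. By (4) and property (iii), the drift of $K(\eta(t))$ is at least $\frac12(c-\kappa)\sum_iK_i\|v_i\|^2$. Its quadratic variation grows at the rate

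$$
\sum_{i,j}K_iK_jR_{ij}\langle v_i,v_j\rangle\le\Big(\sum_iK_i\|v_i\|\Big)^2\le\Big(\sum_iK_i\Big)\sum_iK_i\|v_i\|^2 .
$$

Hence $e^{-\beta K(\eta(t))}$ is a bounded local supermartingale, and so a supermartingale, between $\tau$ and $\tau'$.

By (2) and property (i), $K\ge1+\Delta/\kappa-1/\kappa^2$ at time $\tau$, while $K\le1+1/(2\kappa-1)$ wherever $\mu=c$. Since $\kappa\ge3$, these bounds differ by at least $(\Delta-1)/\kappa$. Optional stopping at times below $1$ gives

$$
\mathbb P\big(\tau'<1,\ \mu(\eta(\tau'))=c\ \big|\ \mathcal F_\tau\big)\le e^{-\beta(\Delta-1)/\kappa}=e^{-\rho(c-\kappa)} .
$$

If the process exits upward, repeat the argument with $c+\Delta$ in place of $c$, and continue in this way. A path that reaches $c$ at some time $t<1$ is bounded up to that time, so it must exit downward at one of these stages. Summing over the stages,

$$
\mathbb P\big(\mu(\eta(t))=c\ \text{ for some }t\in(\tau,1)\ \big|\ \mathcal F_\tau\big)\le\frac{e^{-\rho(c-\kappa)}}{1-e^{-\rho\Delta}} . \tag{11}
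$$

By Step 1, if every set is missed, then $\mu(\eta(t))$ passes through every level below $s$. We use this with two choices of parameters.

For $s\ge16$, take $\Delta=3$, $\kappa=13$, $c=s-3$ and $\tau=0$. Then $\rho=\frac12$, and (11) bounds the miss probability by $2e^{-(s-16)/2}$. For $s<16$ this bound is trivial.

The remaining bound is trivial for $s\le1000$. For $s>1000$, take $\Delta=s^{1/3}>10$ and $\kappa=\Delta^2$. Then $\rho\ge(\Delta-1)(1-3/\Delta)^2\ge\Delta-7$. Apply (11) successively to each of the levels $c_j=s-j\Delta\ge\kappa$, $j\ge1$, with $\tau$ the first hitting time of $c_{j-1}$. There are at most $s^{2/3}$ such levels, and comparison with an integral gives

$$
\sum_j(c_j-\kappa)\ge\frac{(s-\kappa-\Delta)^2}{2\Delta}\ge\frac{s^2}{2\Delta}\Big(1-\frac{1.1}\Delta\Big)^2 .
$$

The miss probability is therefore at most

$$
2^{s^{2/3}}\exp\Big(-\frac{s^2}2\Big(1-\frac7\Delta\Big)\Big(1-\frac{2.2}\Delta\Big)\Big)
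\le2^{s^{2/3}}\exp\Big(-\frac{s^2}2+4.6\,s^{5/3}\Big)
\le\exp\Big(-\frac{s^2}2+5s^{5/3}\Big).
$$

This proves Theorem 3. ∎

## 5 Application in Uncertainty Estimation

Fix a data set. A randomized learning procedure is a measurable map $\theta$ from a noise vector in $\mathbb R^n$ to a model. The noise may perturb the labels, draw a prior function, or initialize a network. Running the procedure with fresh noise produces $\theta(G)$.

An ideal hypermodel draws $Z$ once and represents the family $\xi\mapsto\theta(Z\xi)$. When $\theta$ is affine, this is the setting of Li (2024) with Gaussian perturbations. We allow any measurable $\theta$, and assume that the family is represented exactly.

The first question is whether the family contains a model with a given plausible property, such as an optimistic value or a prescribed pattern of predictions.

**Proposition 14 (Index dimension).** *Fix $\delta\in(0,1/2)$. Let $m(L)$ be the least index dimension with the following property. For every $n$, every $\theta$, and every set $E$ of models with $\mathbb P(\theta(G)\in E)\ge e^{-L}$, with probability at least $1-\delta$ some $\xi\in T$ has $\theta(Z\xi)\in E$. Then, as $L\to\infty$,*

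$$
m(L)=\begin{cases}(2+o(1))\,L&\text{for the spherical index},\\ (\pi+o(1))\,L&\text{for the binary-coin index},\\ e^{(1+o(1))L}&\text{for the coordinate index}.\end{cases}
$$

*The same dimensions are already necessary for linear $\theta$.*

*Proof.* Choose a constant $s$ with $\varepsilon(s)\le\delta$. By Proposition 5 applied to $A=\theta^{-1}(E)$, the condition $w(T)\ge\sqrt{2L}+s$ is sufficient.

For necessity, take $\theta(x)=x_1$ and $E=[a,\infty)$ with $\Phi(-a)=e^{-L}$, so that $a\sim\sqrt{2L}$. If $w(T)\le a-2$, Lemma 1 bounds the success probability by $e^{-2}<1/2$. Examples 10 and 11 now give the three formulas. ∎

Thus the spherical index needs fewer dimensions than the binary-coin index by a factor of exactly $\pi/2$ in the limit, and both need exponentially fewer than an ensemble.

Taking $E$ to be a sublevel set of a loss gives a guarantee for training in a random subspace. For any loss, with high probability the subspace contains a point as good as the $e^{-(1/2-o(1))m}$-quantile of the loss under Gaussian initialization. Larsen et al. (2022) used Gordon's theorem to show when such training must fail. Our condition shows when a good point must exist.

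The second question is how much probability the hypermodel assigns to an outcome. This is the joint log-loss criterion of Osband et al. (2023). Let $y$ be any outcome, for example a sequence of labels, and let $f(x)$ be its probability under the model $\theta(x)$. Then $p$ and $\hat p$ from Section 2.2 are its predicted probabilities with fresh noise and with the hypermodel. Define

$$
\Lambda_\nu(a)=\min\{\log k:\ w_k(\nu)\ge a\}\in[0,\infty],
$$

where the minimum of the empty set is $\infty$.

**Proposition 15 (Joint log-loss).** *Let $\nu$ be any distribution on $\mathbb S^{m-1}$, let $s\ge0$, and write $p=\Phi(-a)$. For every model, with probability at least $1-4\varepsilon(s)$,*

$$
\log(1/\hat p)\le\Lambda_\nu(a+s)+\log4 .
$$

*For the linear model $\theta(x)=x_1$ and the outcome $\{\theta\ge a\}$, with probability at least $1-3e^{-s^2/2}$,*

$$
\log(1/\hat p)\ge\Lambda_\nu(a-s)-\log4 .
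$$

*Proof.* The first bound is Proposition 9(a) with $k=e^{\Lambda_\nu(a+s)}$. It is trivial if this is infinite.

The second bound is trivial if $\Lambda_\nu(a-s)=0$. If this quantity is positive and finite, apply Proposition 9(b) with $k=e^{\Lambda_\nu(a-s)}-1\ge\frac12e^{\Lambda_\nu(a-s)}$. If it is infinite, let $k\to\infty$ in Proposition 9(b). ∎

Up to a constant shift in $a$ and an additive constant, no nonlinear model therefore has a worse log-loss than a linear one. An index distribution can be evaluated on linear models alone. By Example 12, the spherical and binary-coin distributions have $\Lambda_\nu(a)\sim a^2/2\sim\log(1/p)$ when $1\ll a\ll\sqrt m$. For an ensemble, $\Lambda_\nu(a)$ is infinite once $a>\sqrt{2\log m}$.

## 6 Conclusion

The Gaussian width of an index set determines how large a target must be for the random image to reach it, whatever the shape of the target. This extends the extremal property of half-spaces to arbitrary correlations, at the cost of an additive constant. It gives optimal universal thresholds for random feasibility problems, and it shows that guarantees of this kind for linear hypermodels carry over to nonlinear ones.

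The results concern Gaussian matrices and targets fixed in advance, and they do not provide an efficient way to find a good index. It remains open whether the same threshold holds when the rows of $Z$ are spherical, with $\gamma_n$ replaced by the law of $Z\xi$. The best constant in Proposition 6 lies between $\sqrt{2/\pi}$ and $20$.
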